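\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{mypropo}[mytheo]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[mytheo]{Definition}
\newtheorem{myrem}[mytheo]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Rank deficiency of symmetric and alternating random matrices with small atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20}

\begin{abstract}
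Let $A$ be an $n\times n$ real symmetric random matrix whose entries on and above the diagonal are independent and have atoms of mass at most $\rho\le 1/2$. With no other assumption on the entries, we prove that
\[
\PP(\corank A\ge k)\le \rho^{ckn},\qquad 1\le k\le n,
\]
where $c>0$ is an absolute constant. The same bound holds for alternating matrices when $k\ge2$. In the alternating case, if each entry is moreover unimodal on the integers, or a sum of two independent variables with atoms at most $\rho$, we obtain the bound $\rho^{(1/2-o(1))(k-1)n}$ as $\rho\to0$, uniformly in $2\le k\le n$. This exponent is optimal whenever $n-k$ is even.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A$ be an $n\times n$ random matrix whose entries are independent, apart from a possible symmetry constraint, and take no single value with probability greater than $\rho$. If each entry vanishes with probability $\rho$, then $k$ given rows vanish with probability at least $\rho^{kn}$. A basic problem is to decide how much larger than this the probability of corank at least $k$ can be.

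Consider first matrices with independent entries. For Bernoulli matrices, Koml\'os \cite{Komlos} showed that the singularity probability tends to zero, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that it is exponentially small. After improvements including \cite{TV,BVW}, Tikhomirov \cite{Tikhomirov} found the exact exponential rate, and Hu, Song and Wu \cite{HSW} found the asymptotics. For Bernoulli$(p)$ entries with $p\le1/2$, the formula
\begin{equation}\label{eq:SW}
\PP(\corank A\ge k)=(1-p+o(1))^{kn}
\end{equation}
is due to Jain, Sah and Sawhney \cite{JSS} for fixed $k$, and to Song and Wang \cite{SW} for $k=o(\sqrt{\log n})$. Bounds of the form $e^{-ckn}$ were proved by Rudelson \cite{Rudelson} for subgaussian entries and $k\le c\sqrt n$, by Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for signs and all $k$, and by Polavarapu \cite{Polavarapu} for arbitrary real entries, with $c$ depending on $\rho$.

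The base in \eqref{eq:SW} is the largest atom of an entry. One would like this atom to control the rank for all distributions at once, including those that vary with $n$. Karingula and Lovett \cite[Conjecture 1.5]{KL} conjectured that the singularity probability is at most $\rho^{cn}$ with an absolute constant $c$, and proved this for the uniform distribution on an interval of integers. For fixed $n$ and entries drawn from an arbitrary finite set of reals, Shkredov and Shparlinski \cite{SS} obtained the bound $O(\rho^{2-2/n})$, and proposed the study of the symmetric case.

Symmetric matrices are harder because their rows are dependent. Costello, Tao and Vu \cite{CTV} proved that a symmetric Bernoulli matrix is invertible with high probability. Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} obtained an exponential bound for signs, and the sharp rate appears in \cite{OpenAI}. Large corank was studied by Han \cite{Han} for subgaussian entries. Recently Liang, Yu and Yu \cite{LYY} proved exponential singularity and rank bounds by comparison with a block of independent entries. To our knowledge, no bound of the form $\rho^{cn}$ with an absolute $c$ was known for symmetric matrices, even for a single large $n$ as $\rho\to0$. Our first theorem gives such a bound for every corank. Recall that $A$ is \emph{alternating} if $A^\top=-A$.

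\begin{mytheo}\label{thm:A}
There is an absolute constant $c_{\ref{thm:A}}>0$ with the following property. Let $\rho\in(0,1/2]$, and let $A$ be an $n\times n$ real symmetric matrix whose entries on and above the diagonal are independent and satisfy $\sup_x\PP(a_{ij}=x)\le\rho$. Then
\[
\PP(\corank A\ge k)\le\rho^{c_{\ref{thm:A}}kn}\qquad\text{for all }1\le k\le n.
\]
The same bound holds for $2\le k\le n$ if $A$ is alternating and its entries above the diagonal satisfy these assumptions.
\end{mytheo}

In particular, for every set of $N\ge2$ real numbers, at most $N^{n(n+1)/2-ckn}$ symmetric matrices with entries in that set have corank at least $k$.

In view of \eqref{eq:SW}, one might expect the true exponent to be close to $kn$ when $k$ is small compared with $n$. For large alphabets this is false, because products such as $BB^\top$ are more numerous than matrices with zero rows. The following lower bound goes back to the counting theorems of Eskin and Katznelson \cite{EK} and of Park, Poonen, Voight and Wood \cite{PPVW}. We include its short proof.

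\begin{mypropo}\label{prop:lower}
Fix $1\le k\le n$, and let the independent entries of $A$ be uniform on $\Z\cap[-X,X]$, with $X$ large in terms of $n$. Then $\PP(\corank A\ge k)$ is at least $c(n)X^{-(k+1)n/2}$ if $A$ is symmetric, and at least $c(n)X^{-(k-1)n/2}$ if $A$ is alternating and $n-k$ is even.
\end{mypropo}

Our second theorem shows that, in the alternating case, this arithmetic exponent is the worst one over a wide class of distributions, uniformly in the dimension. An integer-valued variable is \emph{unimodal} if its probability mass function is first non-decreasing and then non-increasing.

\begin{mytheo}\label{thm:B}
For every $\varepsilon\in(0,1)$ there is $\rho_{\ref{thm:B}}>0$, depending only on $\varepsilon$, with the following property. Let $0<\rho\le\rho_{\ref{thm:B}}$, and let $A$ be an $n\times n$ alternating matrix with independent entries above the diagonal, each of which is either
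\begin{enumerate}[label=\textup{(\roman*)}]
\item integer-valued and unimodal, with atoms at most $\rho$, or
\item a sum of two independent real random variables, each with atoms at most $\rho$.
\end{enumerate}
Then
\[
\PP(\corank A\ge k)\le\rho^{(1-\varepsilon)(k-1)n/2}\qquad\text{for all }2\le k\le n.
\]
\end{mytheo}

\begin{myrem}
The rank of an alternating matrix is even, so Proposition \ref{prop:lower} shows that the exponent is optimal for every $n$ and every possible corank $k\ge2$. This is the exponent underlying the model for ranks of elliptic curves in \cite{PPVW}, where $n$ is taken to grow sufficiently slowly in relation to $X$. Case (i) gives the upper bound $X^{-(1/2-o(1))(k-1)n}$ as $X\to\infty$ with no relation between $n$ and $X$. Case (ii) assumes no arithmetic structure at all.

We do not determine the optimal exponent for symmetric matrices, and we do not know whether Theorem \ref{thm:B} holds under the bound on the atoms alone.
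\end{myrem}

\subsection{Proof Strategy and New Ingredients}
The proof has three parts.

The first is a comparison inequality. The method of \cite{KKS,TV,HKSS} replaces a row by a lazy random vector, which is more likely to lie in any given subspace. A lazy variable has an atom of constant size, and we cannot afford this when $\rho$ is small. We work instead with differences $X-X'$ of two samples from a finite set, and \emph{shrink} such a difference by forcing both samples into the same cell of a partition. We construct a partition into about $L$ cells for which the probability of lying in any subspace of codimension $R$ grows by a factor of about $L^R$. The losses do not depend on the dimension or on the geometry of the set. As in Song and Wang \cite{SW}, the projection inequality of Rudelson and Vershynin \cite{RV} is applied to auxiliary variables that are so spread out that its constant does not matter. Cell decompositions of Cartesian products are a familiar tool in incidence geometry; see \cite{SdZ,SS}.

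In the second part we repeatedly shrink a row that lies in the span of other rows. Each step preserves the event of corank at least $k$ and multiplies its probability by a large factor. Since probabilities are at most one, the initial probability must have been small. This works for alternating matrices because a row and its column can be resampled together without violating the equation on the diagonal. Each entry is then shrunk from both of its endpoints, which explains the factor $1/2$ in Theorem \ref{thm:B}.

The third part treats symmetric matrices and arbitrary distributions. The comparison with an off-diagonal block comes from \cite{CJMS}, and the idea of combining it with a corank bound for that block and a basis-sampling argument comes from \cite{LYY}. We give a version in which all losses are small powers of $\rho^{-n}$ per unit of corank. For $k=1$ we also use the decoupling argument of \cite{CTV}.

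\medskip
\textbf{Organization of this paper.}
Sections \ref{sec:notation} and \ref{sec:prelim} contain notation and preliminary facts. The comparison inequality is the subject of Section \ref{sec:shrink}, and it is iterated in Section \ref{sec:regular}. Section \ref{sec:rich} passes to arbitrary distributions, and Section \ref{sec:main} completes the proofs. The geometric lemma behind the comparison inequality is proved in the appendix.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ for the coordinate vectors. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set. The submatrix of $A$ with rows in $I$ and columns in $J$ is $A_{I,J}$, and the column space of $A$ is $\im A$. The empty matrix is invertible. The orthogonal projection onto a subspace $E$ is $P_E$.

For a random vector $X$ we put
\[
\varphi_X(\theta)=\EE e^{i\langle\theta,X\rangle},\qquad \mathcal L(X,r)=\sup_z\PP(|X-z|\le r).
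\]
We say that $X$ has \emph{atoms at most $\rho$} if $\mathcal L(X,0)\le\rho$. Logarithms are natural. The letters $c$ and $C$ stand for positive absolute constants, not necessarily the same at each occurrence.

\section{Preliminaries}\label{sec:prelim}

The first lemma is Odlyzko's observation. It holds because some $\dim V$ coordinates of a vector in $V$ determine the others.

\begin{mylem}\label{lem:odlyzko}
Let $Z\in\R^n$ have independent coordinates, at least $m$ of which have atoms at most $\rho\le1$. Then $\PP(Z\in V)\le\rho^{m-\dim V}$ for every subspace $V$.
\end{mylem}

\begin{mylem}\label{lem:mixture}
A real distribution with atoms at most $\rho$ is a mixture of uniform distributions on sets of size $N=\lfloor1/\rho\rfloor$.
\end{mylem}

\begin{proof}
Represent it as the law of $F^{-1}((j+u)/N)$, where $F^{-1}$ is the quantile function and $j$, $u$ are independent and uniform on $\{0,\dots,N-1\}$ and $(0,1)$. No level set of $F^{-1}$ is longer than $1/N$. So the $N$ values are distinct for all but finitely many $u$.
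\end{proof}

\begin{mylem}\label{lem:fourier}
Let $X,Y$ be random vectors in $\R^n$ with $|\varphi_X|\le\varphi_Y$. Then $\PP(X\in V+z)\le\PP(Y\in V)$ for every subspace $V$ and every $z\in\R^n$.
\end{mylem}

\begin{proof}
If $g$ is a standard Gaussian vector in $V^\perp$, then
\[
\PP(X\in V+z)=\lim_{T\to\infty}\EE e^{-T^2|P_{V^\perp}(X-z)|^2/2}=\lim_{T\to\infty}\EE\,\varphi_X(Tg)e^{-iT\langle g,z\rangle}.
\]
Compare this with the same formula for $Y$ and $z=0$.
\end{proof}

We will use the following two known inequalities.

\begin{mylem}[Corollary 1.4 in \cite{RV}]\label{lem:RV}
Let $X$ have independent real coordinates with $\mathcal L(X_i,r)\le b$. If $P$ is an orthogonal projection of rank $d$, then $\mathcal L(PX,r\sqrt d)\le(Cb)^d$.
\end{mylem}

\begin{mylem}[Matrix Chernoff bound, Theorem 1.1 in \cite{Tropp}]\label{lem:chernoff}
Let $M$ be a finite sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$, with $\EE M=\mu I$. Then $\PP(\lambda_{\min}(M)\le\mu/2)\le de^{-\mu/8}$.
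\end{mylem}

We now introduce the distributions to which the comparison inequality applies.

\begin{mydef}
A \emph{random set} is a random nonempty finite subset $\Omega$ of $\R$ taking countably many values. Put $D(\Omega)=X-X'$, where $X$ and $X'$ are independent and uniform on $\Omega$, given $\Omega$. Note that $0\le\varphi_{D(\Omega)}\le1$. A real random variable $\xi$ is \emph{$\rho$-regular} if there is a random set $\Omega$ with
\[
|\varphi_\xi|\le\varphi_{D(\Omega)}\qquad\text{and}\qquad\EE|\Omega|^{-1}\le\rho.
\]
\end{mydef}

\begin{mylem}\label{lem:regular}
\begin{enumerate}[label=\textup{(\alph*)}]
\item A sum of two independent variables, each uniform on a set of size $N$, is $(1/N)$-regular.
\item A unimodal integer-valued variable with atoms at most $\rho\le1$ is $8\rho\log(e/\rho)$-regular.
\end{enumerate}
\end{mylem}

\begin{proof}
Part (a) follows from $|\varphi_1\varphi_2|\le(|\varphi_1|^2+|\varphi_2|^2)/2$.

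For (b), first let $\xi$ be uniform on $N$ consecutive integers. We may assume $N\ge2$. For $j\ge1$, let $\Omega=[M_j]$ with probability $2^{-j}$, where $M_j=\lceil2^{-j}N/5\rceil$. Then
\[
\EE|\Omega|^{-1}\le\sum_{j\ge1}\min(2^{-j},5/N)\le\frac{8\log(eN)}N.
\]
Let $|x|\le\pi$ and $u=N|x|/5$. Since $\lceil y\rceil^2-1\le3y^2$ for $y>0$, we have
\[
\varphi_{D([M_j])}(x)\ge1-\frac{(M_j^2-1)x^2}{12}\ge1-4^{-j-1}u^2.
\]
Averaging over all $j$, or only over those with $2^j\ge u$, gives
\[
\varphi_{D(\Omega)}(x)\ge\max\Big\{1-\frac{u^2}{28},\ \frac34\min(1,1/u)\Big\}.
\]
On the other hand, $|\varphi_\xi(x)|=|\sin(Nx/2)|/|N\sin(x/2)|$. If $N|x|\ge2\pi$, this is at most $\pi/(5u)\le\frac34\min(1,1/u)$. If $N|x|\le2\pi$, the product formula for the sine bounds it by $\exp(-(N^2-1)x^2/24)\le\exp(-25u^2/32)\le1-u^2/28$. Thus $|\varphi_\xi|\le\varphi_{D(\Omega)}$.

Slicing a unimodal mass function into its level sets writes it as a countable mixture of uniform distributions on intervals, whose size $N$ satisfies $\EE N^{-1}\le\rho$. Since $x\log(e/x)$ is concave and increasing on $(0,1]$, the general case follows.
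\end{proof}

\section{Shrinking the entries}\label{sec:shrink}

In this section we show that a regular variable can be shrunk several times, with a gain of a fixed power of $1/\rho$ per unit of codimension at each step.

\begin{mypropo}\label{prop:shrink}
For every integer $m\ge1$ there is $\rho_{\ref{prop:shrink}}(m)>0$ such that the following holds for $0<\rho\le\rho_{\ref{prop:shrink}}(m)$. To every $\rho$-regular variable $\xi$ one can attach variables $\xi^{(0)}=\xi,\xi^{(1)},\dots,\xi^{(m)}$ so that
\[
\PP\Big(\big(\xi_i^{(s_i)}\big)_{i\le n}\in V\Big)\le\Big(\frac{\rho^{1/(m+3)}}2\Big)^{R}\,\PP\Big(\big(\xi_i^{(s_i+1)}\big)_{i\le n}\in V\Big)
\]
for all $n$, all $\rho$-regular $\xi_1,\dots,\xi_n$, all $s_1,\dots,s_n\in\{0,\dots,m-1\}$ and all subspaces $V\subset\R^n$ of codimension $R$. Here both random vectors have independent coordinates.
\end{mypropo}

Fix integers $2\le L\le N$ and put $\ell=1+\log N$. We start with the partition of a deterministic set.

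\begin{mydef}\label{def:partition}
Let $\Omega\subset\R$ with $L\le|\Omega|\le N$. Put $\Omega_1=\Omega$. As long as $\Omega_b$ is nonempty, choose a block $B_b$ of $\lceil|\Omega_b|/L\rceil$ consecutive elements of $\Omega_b$ with the smallest possible diameter $\sigma_b$, and put $\Omega_{b+1}=\Omega_b\setminus B_b$. The elements of $B_b$ have \emph{label} $b$. A \emph{run} is a maximal set of consecutive elements of $\Omega$ with the same label.

For each run with at least two elements choose a uniform threshold between its endpoints. Let $\pi$ send the elements below the threshold to the left endpoint and the others to the right endpoint, and let $\pi$ fix the runs with one element. Thus $\EE\pi(x)=x$ for each $x\in\Omega$. Finally, define the random set
\[
\Omega'=\pi^{-1}(\pi(X)),
\]
where $X$ is uniform on $\Omega$ and independent of $\pi$.
\end{mydef}

\begin{mylem}\label{lem:partition}
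\begin{enumerate}[label=\textup{(\alph*)}]
\item There are at most $L\ell$ labels, and $\EE|\Omega'|^{-1}\le4L\ell/|\Omega|$.
\item An interval of length less than $\sigma_b$ contains at most $|\Omega_b|/L$ points of $\Omega_b$.
\item If $b=1$ or $\sigma_b>0$, then $|B_{b'}|\le2|\Omega_b|/L$ for all $b'\ge b$.
\end{enumerate}
\end{mylem}

\begin{proof}
The bound on the number of labels follows from $|\Omega_b|\le Ne^{-(b-1)/L}$. If two adjacent points of $\Omega$ have different labels, the one with the smaller label is the endpoint of its block on the side facing the other. Hence there are at most $2L\ell$ runs, and $\pi$ has at most $4L\ell$ fibers. Each fiber contributes $1/|\Omega|$ to $\EE(|\Omega'|^{-1}\mid\pi)$. This proves (a). Part (b) is the minimality of $\sigma_b$, and (c) holds because $|\Omega_b|\ge L$ in both cases.
\end{proof}

The key estimate is the following. Its proof is given in Appendix \ref{sec:appendix}.

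\begin{mylem}\label{lem:key}
Let $\Omega^1,\dots,\Omega^n$ be deterministic sets with $L\le|\Omega^i|\le N$, and let $a_1,\dots,a_n$ be vectors spanning a real space of dimension $R$. Then, with independent summands on each side,
\[
\PP\Big(\sum_iD(\Omega^i)a_i=0\Big)\le\Big(\frac{C_{\ref{lem:key}}\ell^2}{L}\Big)^R\,\PP\Big(\sum_iD\big((\Omega^i)'\big)a_i=0\Big),
\]
where $C_{\ref{lem:key}}\ge1$ is an absolute constant.
\end{mylem}

To iterate this lemma we must also deal with sets that have become smaller than $L$. Let $\Omega$ be a random set of size at most $N$, and put
\[
q=\PP(|\Omega|<L),\qquad\psi(\Omega)=\EE\frac1{\max(|\Omega|,L)}.
\]
Suppose that $L^2\psi(\Omega)\le1$, so that $Lq\le1$. Define $\Omega^+$ as follows. With probability $Lq$ it equals $\{0\}$. Otherwise, sample $\Omega$ conditioned on $|\Omega|\ge L$ and take $\Omega^+=\Omega'$. By Lemma \ref{lem:partition}(a),
\begin{equation}\label{eq:psi}
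\psi(\Omega^+)\le q+4L\ell\,\EE\big(|\Omega|^{-1}\mathbf 1_{|\Omega|\ge L}\big)\le4L\ell\,\psi(\Omega).
\end{equation}

\begin{mylem}\label{lem:random}
Suppose that $\lambda:=L/(C_{\ref{lem:key}}\ell^2)\ge1$. Let $\Omega^1,\dots,\Omega^n$ be independent random sets of size at most $N$ with $L^2\psi(\Omega^i)\le1$. For every subspace $V$ of codimension $R$,
\[
\PP\big((D(\Omega^i))_{i\le n}\in V\big)\le(2/\lambda)^R\,\PP\big((D((\Omega^i)^+))_{i\le n}\in V\big).
\]
\end{mylem}

\begin{proof}
Write $V=\{x:\sum x_ia_i=0\}$ with $a_i\in\R^R$, and fix $I\subset[n]$ indexing a basis. For $T\subset[n]$, let $p(T)$ be the probability of lying in $V$ when the coordinates in $T$ are zero and the others are $D(\Omega^i)$ conditioned on $|\Omega^i|\ge L$. Define $p'(T)$ in the same way with $(\Omega^i)'$ in place of the conditioned set $\Omega^i$. The vectors $a_i$, $i\notin T$, have rank at least $R-|T\cap I|$, so Lemma \ref{lem:key} gives
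\[
p(T)\le\lambda^{-R+|T\cap I|}p'(T).
\]
By Lemma \ref{lem:fourier}, $p'(T)$ does not decrease when $T$ is enlarged.

Let $q_i=\PP(|\Omega^i|<L)$. Let $T'$ contain each $i$ independently with probability $Lq_i$, and let $T$ contain each element of $T'$ independently with probability $1/L$. By Lemma \ref{lem:fourier} again, the left-hand side in the statement is at most
\[
\EE\,p(T)\le\lambda^{-R}\,\EE\Big[p'(T')\,\EE\big(\lambda^{|T\cap I|}\mid T'\big)\Big]\le\lambda^{-R}(1+\lambda/L)^R\,\EE\,p'(T').
\]
Here $\lambda\le L$, and $\EE\,p'(T')$ is the probability on the right-hand side in the statement.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shrink}]
Take $N=\lceil1/\rho\rceil$ and $L=\lfloor\rho^{-1/(m+2)}\rfloor$. Let $\Omega$ witness that $\xi$ is $\rho$-regular. Whenever $|\Omega|>N$, replace $\Omega$ by a uniformly random subset of size $N$. By Jensen's inequality this does not decrease $\varphi_{D(\Omega)}$. Call the resulting random set $\Omega^{(0)}$. It satisfies $\psi(\Omega^{(0)})\le2\rho$.

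Put $\Omega^{(s+1)}=(\Omega^{(s)})^+$ and $\xi^{(s+1)}=D(\Omega^{(s+1)})$ for $0\le s<m$. This is legitimate for small $\rho$, since \eqref{eq:psi} gives inductively
\[
L^2\psi(\Omega^{(s)})\le2\rho L^{m+1}(4\ell)^{m-1}\le2\rho^{1/(m+2)}(4\ell)^{m-1}\le1.
\]
For small $\rho$ we also have $2/\lambda\le\rho^{1/(m+3)}/2$. Use Lemma \ref{lem:fourier} to replace each coordinate with $s_i=0$ by the corresponding $D(\Omega^{(0)})$, and then apply Lemma \ref{lem:random}.
\end{proof}

\section{Matrices with regular entries}\label{sec:regular}

We now apply Proposition \ref{prop:shrink} to one row at a time. Part (b) below will give Theorem \ref{thm:B}, and part (a) is an input for Theorem \ref{thm:A}.

\begin{mypropo}\label{prop:regular}
For every $\varepsilon\in(0,1)$ there is $\rho_{\ref{prop:regular}}(\varepsilon)\in(0,1/2)$ such that the following hold for $0<\rho\le\rho_{\ref{prop:regular}}(\varepsilon)$ and all $n$.
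\begin{enumerate}[label=\textup{(\alph*)}]
\item If $H$ is an $n\times n$ matrix with independent $\rho$-regular entries and $1\le k\le n$, then $\PP(\corank H\ge k)\le\rho^{(1-\varepsilon)kn}$.
\item If $A$ is an $n\times n$ alternating matrix with independent $\rho$-regular entries above the diagonal and $2\le k\le n$, then $\PP(\corank A\ge k)\le\rho^{(1-\varepsilon)(k-1)n/2}$.
\end{enumerate}
\end{mypropo}

We have no control over which rows are dependent. The next lemma shows that the total gain is large whichever rows are shrunk. For $s\in\{0,\dots,m\}^n$, let $i_1,\dots,i_n$ list $[n]$ so that $s_{i_1}\ge\dots\ge s_{i_n}$, with ties broken by index.

\begin{mylem}\label{lem:path}
Let $m\ge1$, $1\le\kappa\le k\le n$ and $\theta\in(0,1)$. Suppose that $f:\{0,\dots,m\}^n\to[0,1]$ satisfies
\begin{equation}\label{eq:recursion}
f(s)\le\sum_{p=k}^n(\theta/2)^{n-p+\kappa}f(s+e_{i_p})\qquad\text{whenever }s_{i_k}<m.
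\end{equation}
Then $f(0)\le\theta^{\kappa n(m-1)}$.
\end{mylem}

\begin{proof}
Since $\sum_p2^{-(n-p+\kappa)}\le1$, some $p\ge k$ satisfies $f(s)\le\theta^{n-p+\kappa}f(s+e_{i_p})$. Starting from $0$, take such steps until reaching a point $s^*$ with at least $k$ coordinates equal to $m$. Then $f(0)\le\theta^G$, where $G$ is the sum of $n-p+\kappa$ over all steps.

Let $w_j=|\{i:s^*_i\ge j\}|$, so that $n=w_0\ge\dots\ge w_m\ge\kappa$. Exactly $w_{j+1}$ steps raise a coordinate from $j$ to $j+1$, and each of them has $p\le w_j$. Since $xy\ge\kappa(x+y-\kappa)$ for $x,y\ge\kappa$,
\[
G\ge\sum_{j=0}^{m-1}w_{j+1}(n-w_j+\kappa)\ge\kappa\sum_{j=0}^{m-1}(n-w_j+w_{j+1})\ge\kappa n(m-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Let $m$ be large in terms of $\varepsilon$, and denote the independent entries by $\xi_{ij}$.

(a) Let $f(s)$ be the probability that the matrix $(\xi_{ij}^{(s_i)})$ has corank at least $k$. For $k\le p\le n$, let $\mathcal E_p$ be the event that rows $i_1,\dots,i_{p-1}$ span a space of dimension at most $p-k$ which contains row $i_p$. The event of corank at least $k$ is the union of the $\mathcal E_p$: consider the first $p$ for which rows $i_1,\dots,i_p$ satisfy $k$ independent relations. To bound $\PP(\mathcal E_p)$, condition on all rows except $i_p$ and apply Proposition \ref{prop:shrink} with $R\ge n-p+k$. This gives \eqref{eq:recursion} with $\kappa=k$ and $\theta=\rho^{1/(m+3)}$. Hence $f(0)\le\rho^{kn(m-1)/(m+3)}$.

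(b) Use Proposition \ref{prop:shrink} with $2m$ in place of $m$. Let $f(s)$ be the probability of corank at least $k$ for the alternating matrix $A$ with entries $a_{ij}=\xi_{ij}^{(s_i+s_j)}$, $i<j$. Fix $p\ge k$, and write
\[
i=i_p,\qquad S=\{i_1,\dots,i_{p-1}\},\qquad M=A_{S,[n]\setminus\{i\}},\qquad x=(a_{ij})_{j\ne i}.
\]
Let $\mathcal E_p$ be the event that $\rank M\le p-k$ and $x$ lies in the row space of $M$. As in (a), corank at least $k$ implies one of the $\mathcal E_p$.

Conversely, suppose that $\mathcal E_p$ holds, and write $x=M^\top v$. The pairs $(w,\gamma)\in\R^S\times\R$ with $M^\top w+\gamma x=0$ form a space of dimension at least $k$. For such a pair we have $w^\top A_{S,S}=-\gamma x_S^\top$, while $x_S=-A_{S,S}v$. Therefore
\[
\sum_{j\in S}w_ja_{ji}+\gamma a_{ii}=-w^\top x_S=w^\top A_{S,S}v=-\gamma x_S^\top v=\gamma\,v^\top A_{S,S}v=0,
\]
because $A_{S,S}$ is alternating. So the relation also holds in column $i$, and $\corank A\ge k$.

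The matrix $M$ is independent of $x$, and its law does not change when $s$ is replaced by $s+e_i$. If $\rank M\le p-k$, its row space has codimension at least $n-p+k-1$ in $\R^{n-1}$. The coordinates of $x$ are, up to fixed signs, at levels $s_i+s_j$, and these are less than $2m$ when $s_{i_k}<m$. Proposition \ref{prop:shrink} now gives \eqref{eq:recursion} with $\kappa=k-1$ and $\theta=\rho^{1/(2m+3)}$. Hence $f(0)\le\rho^{(k-1)n(m-1)/(2m+3)}$.
\end{proof}

\section{Rich subspaces}\label{sec:rich}

In this section $\rho=1/N$ for an integer $N\ge2$. The $n\times n$ matrix $A$ is symmetric or alternating, its diagonal is deterministic, and its entries above the diagonal are independent, each uniform on some set of size $N$. For a fixed $y\in\R^n$, possibly zero, put
\[
K(A)=\{w:Aw\in\R y\},\qquad V(A)=K(A)^\perp=\{A^\top v:v\perp y\}.
\]
When $y=0$ these are the kernel and the row space of $A$. We show that $V(A)$ rarely carries much of the mass of an independent random vector.

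\begin{mypropo}\label{prop:rich}
There are absolute constants $\delta\in(0,1/2)$ and $n_{\ref{prop:rich}}$ with the following property. Let $n\ge n_{\ref{prop:rich}}$, and let $Z\in\R^n$ have independent coordinates, at least $(1-\delta)n$ of which have atoms at most $\rho$. Call a deterministic subspace $V$ \emph{rich} if $\PP(Z\in V)\ge\rho^{\delta n}$. Then for every $k\ge1$,
\[
\PP\big(y\in\im A,\ \dim K(A)\ge k,\ V(A)\text{ is rich}\big)\le\rho^{\delta kn}.
\]
\end{mypropo}

We need two lemmas. The first extends Proposition \ref{prop:regular}(a) to small alphabets.

\begin{mylem}\label{lem:block}
There is an absolute constant $\gamma\in(0,1)$ such that the following holds. If $H$ is a $u\times u$ matrix with independent entries of the form $D(\Omega_{ij})$, where the $\Omega_{ij}$ are deterministic sets of size $N$, then $\PP(\corank H\ge j)\le\rho^{\gamma ju}$ for all $j\ge1$.
\end{mylem}

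\begin{proof}
For $\rho\le\rho_{\ref{prop:regular}}(1/2)$ this follows from Proposition \ref{prop:regular}(a). Otherwise $\log(1/\rho)$ is bounded, and we use the theorem of Polavarapu \cite{Polavarapu}: a $u\times u$ matrix with independent real entries with atoms at most $1/2$ has corank at least $j$ with probability at most $e^{-cju}$, for $1\le j\le u$.
\end{proof}

\begin{mylem}\label{lem:principal}
If the rows of $A$ indexed by $J_0$ are linearly independent, then there is $J\supset J_0$ with $|J|\le2|J_0|$ such that $A_{J,J}$ is invertible.
\end{mylem}

\begin{proof}
Start with $J=J_0$. If $A_{J,J}$ is singular, take a nonzero $w$ in its kernel. The columns of $A$ in $J$ are independent, so $A_{\{j\},J}\,w\ne0$ for some $j\notin J$. Thus $A_{\{j\},J}$ is outside the row space of $A_{J,J}$, and $A_{J,\{j\}}$ is outside its column space. Adding $j$ to $J$ therefore keeps the rows independent and raises the rank of $A_{J,J}$ by two. Its corank falls by one, so at most $|J_0|$ steps are needed.
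\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rich}]
Choose $\delta\le\gamma/96$ so small that $[n]$ has at most $2^{\gamma n/100}$ subsets of size at most $7\delta n$. Throughout, $n$ is sufficiently large. We first bound the probability with $\dim K(A)$ equal to $k$.

\emph{Step 1: sparse vectors.}
Call a nonzero vector sparse if its support has size at most $s=\lfloor7\delta n\rfloor$. If $K(A)$ contains a sparse vector, there are a set $T$ of size $s$ and $j\in T$ such that column $j$ lies in the span of $y$ and the other columns in $T$. The entries of $A_{T^c,T}$ are independent. By Lemma \ref{lem:odlyzko},
\begin{equation}\label{eq:sparse}
\PP(K(A)\text{ contains a sparse vector})\le n\binom ns\rho^{n-2s}\le\rho^{n/2}.
\end{equation}
When $k\le3$, we exclude this event until the end of the proof.

\emph{Step 2: the part of $V$ that can be sampled.}
For each rich $V$, fix a subspace $U=U(V)\subset V$ of least dimension subject to
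\[
\PP(Z\in U)\ge\frac{\dim U+1}{n+1}\,\rho^{\delta n}.
\]
Since $n+1\le\rho^{-\delta n}$, we have $\PP(Z\in U)\ge\rho^{2\delta n}$, and Lemma \ref{lem:odlyzko} gives $\dim U\ge(1-3\delta)n$. By minimality,
\begin{equation}\label{eq:escape}
\PP(Z\in U\setminus W)\ge\rho^{2\delta n}\qquad\text{for every subspace }W\not\supset U.
\end{equation}

\emph{Step 3: exposing a few rows.}
Suppose that $y\in\im A$ and that $V=V(A)$ is rich. If $y\ne0$, fix $i_0$ with $y_{i_0}\ne0$, and note that row $i_0$ of $A$ is nonzero. Start from $\{i_0\}$, or from the empty set if $y=0$, and repeatedly add a row outside the span of $U$ and the rows already chosen. We obtain at most $3\delta n+1$ independent rows which, together with $U$, span the row space of $A$. Extend their index set to a set $J$ by Lemma \ref{lem:principal}. Then $|J|+2\le7\delta n$. Put
\[
V_J=\{A^\top v:\ v\perp y,\ v\text{ supported on }J\}.
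\]
We claim that
\begin{equation}\label{eq:span}
V=U(V)+V_J.
\end{equation}
Indeed, an element of $V$ is the sum of an element of $U$ and a vector $A^\top v\in V$ with $v$ supported on $J$. Then $v\in y^\perp+\ker A^\top=y^\perp$, where the equality holds because $y\in\im A$.

Now fix $J$ with $|J|+2\le7\delta n$, containing $i_0$ if $y\ne0$. Condition on the rows in $J$, and assume that $A_{J,J}$ is invertible. This determines $V_J$, whose projection onto the coordinates in $J$ has dimension at least $|J|-1$. Let $\mathcal V$ be the finite set of possible values $V$ of $V(A)$ that are rich, have codimension $k$, satisfy \eqref{eq:span}, and, if $k\le3$, have no sparse vector in $V^\perp$. We must bound the conditional probability that $V(A)\in\mathcal V$.

\emph{Step 4: comparison with a block.}
Let $n'=n-|J|$ and $u=\lfloor(n'-1)/2\rfloor\ge n/3$. Choose disjoint sets $S_1,S_2\subset J^c$ of size $u$ uniformly at random. Let $H$ be the $S_1\times S_2$ matrix whose entries are independent and distributed as $a_{ij}-a'_{ij}$, where $a'_{ij}$ is an independent copy of $a_{ij}$. Let $B$ be the $n\times n$ matrix with the same symmetry as $A$ that has $B_{S_1,S_2}=H$ and vanishes outside this block and its transpose.

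A given pair $e\subset J^c$ joins $S_1$ to $S_2$ with probability $\beta=2u^2/(n'(n'-1))\le1/2$. If $\varphi_e$ is the characteristic function of the corresponding entry of $A$, the inequality between geometric and arithmetic means gives
\[
\prod_e|\varphi_e(\theta_e)|\le\prod_e|\varphi_e(\theta_e)|^{2\beta}\le\EE\prod_{e\text{ joins }S_1\text{ to }S_2}|\varphi_e(\theta_e)|^2.
\]
The right-hand side is the characteristic function of the vector $(B_e)_e$.

Fix $V\in\mathcal V$. If $V(A)=V$, then $Aw$ is a multiple of $y$ for each $w\in V^\perp$, and this multiple is determined by the exposed rows. These are affine equations in the unexposed entries. For the entries of $B$, the corresponding homogeneous equations say that $BV^\perp=0$. By Lemma \ref{lem:fourier},
\begin{equation}\label{eq:compare}
\PP(V(A)\in\mathcal V)\le\EE\,\big|\{V\in\mathcal V:\ BV^\perp=0\}\big|.
\end{equation}

\emph{Step 5: counting subspaces.}
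Fix $B$ for which the set in \eqref{eq:compare} is nonempty, and let $j=\corank H$. Every $V$ in this set contains the sum $W$ of $V_J$ and the row space of $B$. The rows of $B$ vanish on $J$, so
\[
\dim W\ge2(u-j)+|J|-1\ge n-2j-3.
\]
Hence $t:=n-k-\dim W$ satisfies $0\le t\le2j+3-k$. If $k\ge4$, this gives $j\ge k/8$. If $k\le3$, then $j\ge1$, since otherwise $V^\perp$ would be supported outside $S_1\cup S_2$ and would contain a sparse vector. In all cases $j\ge k/8$ and $t\le4j$.

Let $Z_1,\dots,Z_t$ be independent copies of $Z$. By \eqref{eq:span}, a proper subspace of $V$ containing $W$ cannot contain $U(V)$. Applying \eqref{eq:escape} $t$ times, we get
\[
\PP\big(W+\Span(Z_1,\dots,Z_t)=V\big)\ge\rho^{2\delta nt}.
\]
These events are disjoint for different $V$. So the set in \eqref{eq:compare} has at most $\rho^{-8\delta nj}$ elements, and Lemma \ref{lem:block} gives
\[
\PP(V(A)\in\mathcal V)\le\sum_{j\ge k/8}\rho^{\gamma jn/3-8\delta jn}\le2\rho^{\gamma kn/32}.
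\]
After a union bound over $J$, this becomes at most $\rho^{\gamma kn/64}$. Sum over the possible values of $\dim K(A)$, and add \eqref{eq:sparse} when $k\le3$. The total is at most $\rho^{\delta kn}$.
\end{proof}

\section{Proof of main theorems}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $n_0$ be a large absolute constant, and suppose first that $n\le n_0$. By induction, a nonzero multilinear polynomial of degree at most $n$ in independent variables with atoms at most $\rho$ is nonzero with probability at least $(1-\rho)^n$. In the symmetric case, apply this to the determinant as a polynomial in the diagonal entries. In the alternating case, apply it to the Pfaffian of a principal submatrix of order $2\lfloor n/2\rfloor$. The probability in question is then at most $\min(n_0\rho,1-2^{-n_0})\le\rho^{c}$, which suffices.

Now let $n>n_0$. Condition on the diagonal and apply Lemma \ref{lem:mixture} to the other entries. Since $\lfloor1/\rho\rfloor\ge\rho^{-1/2}$, we may assume, at the cost of halving $c_{\ref{thm:A}}$, that we are in the setting of Section \ref{sec:rich}.

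Suppose that $k\ge2$, and put $q=\lfloor k/2\rfloor\ge k/3$ and $n'=n-q\ge n/2$. If $\corank A\ge k$, there is a set $I$ of $q$ rows lying in the span of the other rows. The matrix $A'=A_{I^c,I^c}$ has corank at least $k-q\ge q$, and its row space contains the vectors $Z_i=(a_{ij})_{j\notin I}$, $i\in I$. For fixed $I$, these vectors are independent of each other and of $A'$. Apply Proposition \ref{prop:rich} with $y=0$. The probability that $\corank A'\ge q$ and that the row space of $A'$ is rich for some $Z_i$ is at most $q\rho^{\delta qn'}$. A subspace that is rich for none of the $Z_i$ contains all of them with probability at most $\rho^{\delta qn'}$. Therefore
\begin{equation}\label{eq:k2}
\PP(\corank A\ge k)\le n^q(q+1)\rho^{\delta qn/2}\le\rho^{\delta kn/9}.
\end{equation}

It remains to bound the probability that a symmetric $A$ has corank exactly one. In that case some principal submatrix $A'$ of order $n'=n-1$ is invertible, and
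\begin{equation}\label{eq:quadric}
x^\top(A')^{-1}x=a_{ii},
\end{equation}
where $i$ is the omitted index and $x=(a_{ij})_{j\ne i}$. Fix $i$, and let $\mathcal E$ be the event that $A'$ is invertible and \eqref{eq:quadric} holds. Write $x=x_1+x_2$, where $x_1$ is supported on the first $\lfloor\delta n'\rfloor$ coordinates and $x_2$ on the others. Take independent copies $x_1',x_2'$, and put $y=x_1-x_1'$ and $Z=x_2-x_2'$.

By two applications of the Cauchy--Schwarz inequality, with probability at least $\PP(\mathcal E)^4$ the matrix $A'$ is invertible and \eqref{eq:quadric} holds for all four vectors $x_1+x_2$, $x_1'+x_2$, $x_1+x_2'$ and $x_1'+x_2'$. Combining these equations gives $Z^\top(A')^{-1}y=0$. If $y\ne0$, then $K(A')$ is the line spanned by $(A')^{-1}y$, and the last equation says that $Z\in V(A')$. Since $A'$, $y$ and $Z$ are independent, we may condition on $y$ and apply Proposition \ref{prop:rich} with $k=1$. Separating the cases where $V(A')$ is rich and where it is not, we obtain
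\[
\PP(\mathcal E)^4\le\PP(y=0)+2\rho^{\delta n'}\le3\rho^{\lfloor\delta n'\rfloor}.
\]
A union bound over $i$, together with \eqref{eq:k2} for $k=2$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Apply Lemma \ref{lem:mixture} to both summands of every entry of type (ii), and condition on the resulting sets. By Lemma \ref{lem:regular}, all entries are then $\rho^{1-\varepsilon/2}$-regular, provided that $\rho$ is small in terms of $\varepsilon$. Now apply Proposition \ref{prop:regular}(b) with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $r=n-k$. If $r=0$, consider the zero matrix. Otherwise put $T=\lfloor\sqrt{X/r}\rfloor$, and let $G$ be the $r\times r$ identity matrix in the symmetric case and the standard symplectic matrix in the alternating case. For every $n\times r$ integer matrix $B$ with entries in $[-T,T]$, the matrix $BGB^\top$ has rank at most $r$ and entries in $[-X,X]$.

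As $T\to\infty$, the proportion of such $B$ whose columns extend to a basis of $\Z^n$ tends to $\prod_{j=k+1}^n\zeta(j)^{-1}>0$; see \cite{MRW}. A positive proportion remains if we also require the least singular value of $B$ to be at least $c(n)T$, with $c(n)$ small. If two such matrices $B$ and $B'$ give the same product, they have the same column space. Then $B'=BQ$ for an integer matrix $Q$ whose norm is bounded in terms of $n$. So there are at least $c(n)X^{nr/2}$ distinct products. Dividing by the total number of matrices, which is of order $X^{n(n+1)/2}$ or $X^{n(n-1)/2}$, gives the result.
\end{proof}

\appendix
\section{The comparison inequality}\label{sec:appendix}

Here we prove Lemma \ref{lem:key}. We begin with a standard fact about tilings of zonotopes. What matters is that the choice of endpoints does not depend on the intervals.

\begin{mylem}\label{lem:LP}
Let $v_1,\dots,v_M$ be nonzero vectors spanning $\R^R$. For every $I\subset[M]$ indexing a basis and every $j\notin I$, one can prescribe ``left'' or ``right'' so that the following holds. Let $J_1,\dots,J_M$ be compact intervals, and suppose that the vectors $v_j$ for which $J_j$ has positive length span $\R^R$. Then every $z\in\sum_jJ_jv_j$ can be written as $\sum_jx_jv_j$, with $x_j\in J_j$, in such a way that, for some basis $I$, the intervals $J_j$, $j\in I$, have positive length and $x_j$ is the prescribed endpoint of $J_j$ for each $j\notin I$.
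\end{mylem}

\begin{proof}
Choose $h\in\R^M$ generically, so that no $R+1$ of the hyperplanes $\{\theta:\langle\theta,v_j\rangle=h_j\}$ meet. Let $\theta_I$ be the common point of those indexed by a basis $I$. Prescribe ``left'' if $h_j>\langle\theta_I,v_j\rangle$ and ``right'' otherwise.

Let $x$ minimize $\langle h,x\rangle$ among the representations of $z$. By linear programming duality, $\langle h,x\rangle$ is the maximum of
\[
g(\theta)=\langle\theta,z\rangle+\sum_j\min_{y\in J_j}\big(h_j-\langle\theta,v_j\rangle\big)y.
\]
This function is affine on each cell of the arrangement of the hyperplanes that belong to intervals of positive length. These cells contain no lines, so the maximum is attained at a vertex $\theta_I$ of that arrangement. The equality $g(\theta_I)=\langle h,x\rangle$ forces each $x_j$ to attain the corresponding minimum, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
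We may assume that $R\ge1$ and that the $a_i$ are nonzero vectors in $\R^R$. We use the notation of Definition \ref{def:partition}, writing $\Omega^i_b$, $\sigma_{i,b}$ and $\pi_i$ for the objects attached to $\Omega^i$. Put $\tau_{i,b}=|\Omega^i_b|/|\Omega^i|$. Let $X_i$ be uniform on $\Omega^i$, with all the $X_i$ and $\pi_i$ independent, and let $S=\sum_iX_ia_i$.

\emph{Step 1: choice of coordinates.}
We use a truncated variant of the isotropic position of Forster \cite{Forster}. Let $t=16\ell$, let $\eta>0$ be smaller than all gaps in all the sets $\Omega^i$, and put
\[
\omega_i(x)=\max_b\tau_{i,b}\min(\sigma_{i,b}^2x,1),\qquad\Psi_i(s)=\eta^2s+\int_0^s\frac{\omega_i(x)}{tx}\,dx.
\]
On positive definite matrices $P$, the function $\sum_i\Psi_i(\langle Pa_i,a_i\rangle)-\log\det P$ is at least a positive multiple of $\operatorname{tr}P$ minus $\log\det P$. It therefore has a minimizer, at which $\sum_i\Psi_i'(\langle Pa_i,a_i\rangle)a_ia_i^\top=P^{-1}$. Replacing $a_i$ by $P^{1/2}a_i$ changes neither side of the desired inequality. So we may assume that, with $w_i=\omega_i(|a_i|^2)$,
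\begin{equation}\label{eq:isotropic}
\sum_i\Big(\frac{w_i}{t|a_i|^2}+\eta^2\Big)a_ia_i^\top=I,\qquad\text{and hence}\qquad\sum_iw_i\le tR.
\end{equation}

\emph{Step 2: reduction to a hitting probability.}
Call a label $b$ of $\Omega^i$ \emph{long} if $\sigma_{i,b}|a_i|>1$, and \emph{short} otherwise. If $X_i$ has a long label, let $J_i$ be the convex hull of its run and put $Q_i=0$. If $X_i$ has a short label $b$, let $J_i=\{\pi_i(X_i)\}$ and put $Q_i=\sigma_{i,b}^2|a_i|^2\le1$.

The convex hulls of different runs are disjoint. Applying Lemma \ref{lem:partition}(c) to the first long label, we get
\begin{equation}\label{eq:long}
\PP(X_i\text{ has a long label and }x\in J_i)\le2w_i/L\qquad\text{for every }x\in\R.
\end{equation}
By the same lemma, each short label contributes at most $2w_i/L$ to $\EE Q_i$, and there are at most $L\ell$ labels. Thus $Q=\sum_iQ_i$ has mean at most $2\ell tR=32\ell^2R$. Since $\EE e^Q\le e^{2\EE Q}$,
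\begin{equation}\label{eq:Q}
\PP(Q>81\ell^2R)\le e^{-17\ell^2R}\le L^{-R}.
\end{equation}

For $z\in\R^R$ define the event
\[
\mathcal G_z=\{Q>81\ell^2R\}\cup\Big\{\dist\Big(z,\sum_iJ_ia_i\Big)\le9\ell\sqrt R\Big\}.
\]
It is determined by $\mathcal U=(\pi_i,\pi_i(X_i))_{i\le n}$. Given all the $X_i$, the sum of $(\pi_i(X_i)-X_i)a_i$ over the indices with short labels has second moment at most $Q/4$. By Markov's inequality, $\PP(S=z)\le2\PP(S=z,\ \mathcal G_z)$. The Cauchy--Schwarz inequality now gives
\[
\sum_z\PP(S=z)^2\le4\sup_z\PP(\mathcal G_z)\cdot\EE\sum_z\PP(S=z\mid\mathcal U)^2.
\]
The sum on the left and the expectation on the right are the two probabilities in Lemma \ref{lem:key}. It therefore suffices to show that $\PP(\mathcal G_z)\le(C\ell^2/L)^R$.

By a volume comparison, a ball of radius $9\ell\sqrt R$ is covered by $(C\ell)^R$ unit cubes. In view of \eqref{eq:Q}, it remains to prove that for every $z$,
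\begin{equation}\label{eq:cube}
\PP\Big(z\in\sum_iJ_ia_i+[0,1]^R\Big)\le(C\ell/L)^R.
\end{equation}

\emph{Step 3: decomposition according to a basis.}
Apply Lemma \ref{lem:LP} to $a_1,\dots,a_n,e_1,\dots,e_R$, with intervals $J_1,\dots,J_n,[0,1],\dots,[0,1]$. Fix a basis consisting of the vectors $a_i$, $i\in I$, and of $d=R-|I|$ coordinate vectors. For $i\notin I$ let $T_i$ be the prescribed endpoint of $J_i$. It is a function of $(X_i,\pi_i)$ and belongs to the run of $X_i$. Let $E=\Span(a_i:i\in I)^\perp$, so that $\dim E=d$, and write $\bar a_i=P_Ea_i$.

Suppose that $z$ has a representation as in Lemma \ref{lem:LP} with this basis. The coefficients of the basis vectors are determined by $(T_i)_{i\notin I}$. The coefficients of the $d$ coordinate vectors lie in $[0,1]$, so $\sum_{i\notin I}T_i\bar a_i$ is within distance $\sqrt d$ of a deterministic point. Moreover, for each $i\in I$, the variable $X_i$ has a long label and $J_i$ contains the coefficient of $a_i$. By \eqref{eq:long}, such a representation exists with probability at most
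\begin{equation}\label{eq:basis}
\mathcal L\Big(\sum_{i\notin I}T_i\bar a_i,\sqrt d\Big)\prod_{i\in I}\frac{2w_i}L.
\end{equation}
In Step 4 we show that the first factor is at most $(C/L)^d$. There are at most $2^R$ bases with a given $I$. By \eqref{eq:isotropic}, the sum of \eqref{eq:basis} over all bases is then at most
\[
(C/L)^R\sum_{j=0}^R\frac{(2tR)^j}{j!}\le(2eCt/L)^R,
\]
which proves \eqref{eq:cube}.

\emph{Step 4: the small ball estimate.}
We may assume $d\ge1$. All indices $i$ below lie outside $I$. If $w_i>0$, choose a label $b_i$ attaining the maximum in the definition of $w_i$, and put $s_i=\min(\sigma_{i,b_i},1/|a_i|)$. Let $\chi_i=1$ if $X_i\in\Omega^i_{b_i}$ and an independent fair coin shows heads, and $\chi_i=0$ otherwise. If $w_i=0$, put $s_i=\chi_i=0$. In both cases,
\begin{equation}\label{eq:chi}
\EE\chi_is_i^2=\frac{w_i}{2|a_i|^2}.
\end{equation}
Put $r_i=(\chi_is_i^2+\eta^2)^{1/2}$. Conditionally on $\chi=(\chi_i)$ the variables $T_i$ are independent, and we claim that
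\begin{equation}\label{eq:spread}
\mathcal L(T_i/r_i,1/4)\le5/L.
\end{equation}
Consider an interval of length $r_i/2$. If $\chi_i=1$, then $X_i$ is uniform on $\Omega^i_{b_i}$ and $r_i/2<\sigma_{i,b_i}$. Among the runs in $\Omega^i_{b_i}$, those contained in the interval have total conditional mass at most $1/L$, by Lemma \ref{lem:partition}(b). At most two others meet it, and each has mass at most $2/L$, by Lemma \ref{lem:partition}(c). If $\chi_i=0$, the interval contains at most one point of $\Omega^i$. The run of that point has conditional mass at most $4/L$, because $\PP(\chi_i=0)\ge1/2$. This proves \eqref{eq:spread}.

Let $\Gamma$ be the linear map into $E$ with columns $r_i\bar a_i$, and let $\nu=\nu(\chi)$ be the number of eigenvalues of $M=\Gamma\Gamma^\top$ that are less than $1/2$. Put $f=d-\nu$, and let $P$ be the projection onto the first $f$ right singular vectors of $\Gamma$. If $\Gamma x$ lies in a given ball of radius $\sqrt d$, then $Px$ lies in a fixed $f$-dimensional ball of radius $3\sqrt d$. For $f\ge1$ this ball is covered by $(25\sqrt{d/f})^f\le C^d$ balls of radius $\sqrt f/4$. By Lemma \ref{lem:RV} and \eqref{eq:spread}, applied to $x=(T_i/r_i)$, the conditional probability of any ball of radius $\sqrt d$ is at most $C^dL^{-f}$. This is also true for $f=0$. Hence
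\begin{equation}\label{eq:nu}
\mathcal L\Big(\sum_iT_i\bar a_i,\sqrt d\Big)\le(C/L)^d\,\EE L^\nu.
\end{equation}

To estimate $\nu$, consider the operator
\[
M'=\sum_i\chi_is_i^2\,\bar a_i\bar a_i^\top+\frac{t\eta^2}2\sum_i\bar a_i\bar a_i^\top\ \preceq\ \frac t2M.
\]
The vectors $a_i$ with $i\in I$ project to zero, so \eqref{eq:isotropic} and \eqref{eq:chi} show that $\EE M'$ is $t/2$ times the identity on $E$. For $1\le j\le d$ and a symmetric operator $F$ on $E$, let $F^{[j]}$ be its additive compound on $\bigwedge^jE$. It depends linearly on $F$, and its eigenvalues are the sums of $j$ eigenvalues of $F$ with distinct indices. Each random summand of $M'$ has rank and norm at most one, so its compound is positive semidefinite with norm at most one. The deterministic term can be split into pieces whose compounds have the same property.

If $\nu\ge j$, then $\lambda_{\min}((M')^{[j]})\le jt/4$, whereas $\EE(M')^{[j]}$ is $jt/2$ times the identity. Lemma \ref{lem:chernoff} gives
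\[
\PP(\nu\ge j)\le\binom dje^{-jt/16}\le\binom djL^{-j}.
\]
Therefore $\EE L^\nu\le2^d$, and \eqref{eq:nu} is the bound required in Step 3.
\end{proof}

\end{document}
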